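\documentclass{amsart}
\usepackage{amsmath,amsfonts}

\title[The Extra Factor in LMI Representations]
{LMI Representations of Rigidly Convex Sets and the Extra Factor:
Irreducible Components of Unbounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\trans}{\top}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\Int}{\operatorname{Int}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\begin{abstract}
The determinant of a LMI representation of a convex set is the minimal defining polynomial $p$ of the set times an extra factor. Vinnikov proposed to build this factor from linear forms or from Renegar derivatives of $p$. We show that this can fail even when a LMI representation exists. For every $D>4$ we construct a spectrahedron in at most $1200D$ variables, with $p$ of degree four, for which every extra factor has an irreducible factor of degree at least $D$. We also show that linear forms, powers of $p$, and Renegar derivatives at a bounded number of points fail for an open set of smooth examples, in every dimension $d\geq3$ and every degree $m\geq5$.
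\end{abstract}

\maketitle

\section{Introduction}

The feasible sets of semidefinite programming are the {\em spectrahedra}, that is, the sets with a linear matrix inequality (LMI) representation
\begin{equation}\label{eq:lmi}
\cC=\{x\in\RR^d\colon A_0+x_1A_1+\cdots+x_dA_d\geq0\},
\end{equation}
where the $A_i$ are real symmetric matrices.\footnote{Our results cover complex self-adjoint matrices as well, since passing to real matrices of twice the size squares the determinant.} We always assume that $\Int\cC\neq\emptyset$ and that the common kernel of the $A_i$ has been removed, so that the pencil is positive definite on $\Int\cC$. By \cite{HV07},
\begin{equation}\label{eq:ph}
\det(A_0+x_1A_1+\cdots+x_dA_d)=p(x)h(x),
\end{equation}
where $p$ is the {\em minimal defining polynomial} of $\cC$, the reduced equation of the Zariski closure of $\partial\cC$. We call $h$ the {\em extra factor} of the representation.

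The polynomial $p$ is given by the set, but $h$ has to be found. For $d=2$ one can take $h=1$ \cite{HV07}, while in general no power of $p$ will do \cite{Br11}. In \cite[Section 3.4]{Vin12} Vinnikov put forward two further candidates: products of linear forms, and products of powers of Renegar derivatives of $p$. He also pointed out that an existence theorem should come with good control of $h$.

Much has since been learned about existence. The generalized Lax conjecture holds for strictly hyperbolic polynomials \cite{KN26}, and a counterexample to the full conjecture is given in \cite{OAI26}. This leaves the question of control: {\em if $\cC$ is a spectrahedron, can the extra factor be assembled from pieces that are no more complicated than $p$?} We show that it cannot. Already for quartics, the degrees of the irreducible factors of $h$ may have to grow linearly with the number of variables, however many factors are used and however large the matrices are.

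The plan is as follows. Section \ref{sec:results} reviews earlier work and states the two theorems. Section \ref{sec:epi} studies epigraphs of quadratic maps with values in a Lorentz cone. It gives a necessary condition on their LMI representations and a sufficient condition for one to exist. In Section \ref{sec:quartic} we combine the two conditions to prove the lower bound. The resulting examples are singular and have many variables. Section \ref{sec:smooth} uses a different argument to rule out Vinnikov's candidates for certain smooth hypersurfaces, starting in dimension three.

\section{The extra factor: earlier results and new lower bounds}
\label{sec:results}

\subsection{}

A real polynomial $p$ with $p(x^0)>0$ is a {\em $RZ_{x^0}$ polynomial} if its restriction to every real line through $x^0$ has only real zeroes. The closure of the component of $x^0$ in $\{p>0\}$ is then called {\em rigidly convex}. The determinant in \eqref{eq:ph} is $RZ_{x^0}$ for each $x^0\in\Int\cC$, and consequently it has the same irreducible factors over $\RR$ and over $\CC$.

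Let $P(t,x)$ be the homogenization of $p$, and write $\partial_a$ for the derivative in the direction $a\in\RR^{d+1}$. The {\em $k$th Renegar derivative} of $p$ at a point $x'$ is $(\partial_a^kP)(1,x)$, where $a=(1,x')$. If $\deg p=m$, it has degree at most $m-k$.

In several known constructions the extra factor has only components of low degree. For $m=2$ it can be a power of $p$ \cite{NT12}. For elementary symmetric polynomials it can be a product of elementary symmetric polynomials in subsets of the variables \cite{Br14}. The specialized V\'amos quartic, no power of which has a positive determinantal representation, admits a cubic extra factor \cite{Kum16}. Representations of plane curves in which $h$ is a product of linear forms are constructed in \cite{KNP19}.

The closest negative result is that of Amini and Br\"and\'en \cite[Section 7]{AB18}. For a family of polynomials coming from matroids, they show that an extra factor cannot consist of few irreducible factors of small degree. This leaves open, for example, products of many linear forms. The exponential lower bounds of \cite{RRSW19} concern the size of the matrices, and do not constrain the individual factors.

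\subsection{}

Our main result puts no restriction on the number of factors.

\begin{thm}\label{thm:main}
Let $D>m\geq4$ be integers. There is a spectrahedron $\cC\subseteq\RR^d$, with $d\leq1200D+2(m-4)$, whose minimal defining polynomial is irreducible of degree $m$, and such that the extra factor of every LMI representation of $\cC$ has an irreducible factor of degree at least $D$.
\end{thm}

{\em Thus, for $m\geq4$, no rule that builds $h$ as a product of polynomials of degree bounded in terms of $m$ can represent all spectrahedra of degree $m$.}
This applies to linear forms, to powers of $p$, to Renegar derivatives at arbitrarily many points, and to all their products. By \cite{NT12} the statement is false for $m\leq2$. We have not tried to optimize the constant.

For smooth hypersurfaces in a fixed dimension we have the following.

\begin{thm}\label{thm:smooth}
Let $d\geq3$, $m\geq5$ and $s\geq1$. Among the real polynomials $p$ of degree $m$ in $d$ variables with $p(0)=1$ there is a nonempty open set $\cU$ with the following properties.
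\begin{itemize}
\item[a.] Each $p\in\cU$ is $RZ_0$, its projective hypersurface is smooth, and its rigidly convex set $\cC_p$ is a compact spectrahedron.
\item[b.] For $p\in\cU$, no LMI representation of $\cC_p$ has an extra factor that is a product, with arbitrary multiplicities, of $p$, of first Renegar derivatives of $p$ at no more than $s$ points of $\Int\cC_p$, and of any number of polynomials of degree at most $m-2$.
\end{itemize}
\end{thm}

{\em The case $s=1$ shows that the two candidates of \cite{Vin12} fail on an open set of spectrahedra in $\RR^3$, even when they are combined with each other and with powers of $p$.}

\subsection{}

We leave two questions open.
\begin{enumerate}
\item Are the degrees of the irreducible factors that $h$ must have also unbounded for cubics?
\item Can they be unbounded for smooth hypersurfaces of fixed degree, or when both $m$ and $d$ are fixed?
\end{enumerate}

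\section{LMI representations of quadratic epigraphs and sums of squares}
\label{sec:epi}

\subsection{}

For $z=(z_0,z',z_5)\in\RR\times\RR^4\times\RR$ and $\nu\in\RR^4$, put
$$
\Delta(z)=z_0z_5-|z'|^2,\qquad
z\langle\nu\rangle=z_0-2z'\cdot\nu+z_5|\nu|^2,\qquad
\Lambda(z)=\begin{bmatrix}z_0&-z'^{\trans}\\-z'&z_5I_4\end{bmatrix}.
$$
Let $\cL=\{z\colon z_0\geq0,\ z_5\geq0,\ \Delta(z)\geq0\}$ be the Lorentz cone. Then
$$
z\in\cL\iff\Lambda(z)\geq0\iff z\langle\nu\rangle\geq0\text{ for all }\nu\in\RR^4 .
$$
The point $\zeta(\nu)=(|\nu|^2,\nu,1)$ is a smooth point of $\partial\cL$. Up to a scalar, the only supporting functional there is $z\mapsto z\langle\nu\rangle$.

To a homogeneous quadratic map $Q\colon\RR^N\to\cL$ we associate
$$
\cC_Q=\{(z,y)\in\RR^6\times\RR^N\colon z-Q(y)\in\cL\},\qquad p_Q(z,y)=\Delta(z-Q(y)).
$$
The polynomial automorphism $(z,y)\mapsto(z-Q(y),y)$ carries $\cC_Q$ onto $\cL\times\RR^N$. Hence $p_Q$ is irreducible, and it is the minimal defining polynomial of $\cC_Q$. Its degree is at most four, whatever $N$ is.

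\subsection{}

We first show that the irreducible factors of the determinant control where $Q(y)\langle\nu\rangle$ can fail to be a sum of squares. Passing to a block pencil and varying its kernel is also the mechanism of \cite{OAI26}, and local sums of squares were used as an obstruction in \cite{Sch18}. Those arguments work at a general point. Here we keep track of the exceptional points.

\begin{prop}\label{prop:nec}
Suppose that $\cC_Q$ has a LMI representation in which all irreducible factors of the determinant have degree at most $\delta$. Then there are nonzero polynomials $\eta_1,\ldots,\eta_l\in\RR[\nu]$, each of degree at most $2\delta$, with the following property. If none of them vanishes at $\nu^0\in\RR^4$, then for every polynomial map $y\colon\RR^4\to\RR^N$ the function $\nu\mapsto Q(y(\nu))\langle\nu\rangle$ is a sum of squares of real analytic functions near $\nu^0$.
\end{prop}

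\begin{proof}
Let $A(z,y)$ be the pencil. Choose $y^0$ at which the rank of $A(Q(y),y)$ is maximal. The map
$$
(z,y)\mapsto\bigl(z+Q(y+y^0)-Q(y),\,y+y^0\bigr)
$$
is an affine automorphism that preserves $z-Q(y)$, so we may assume $y^0=0$. The origin lies on $\partial\cC_Q$, so after a constant congruence
$$
A(z,y)=\begin{bmatrix}E(z)+E'(y)&(B(y)+B'(z))^\trans\\ B(y)+B'(z)&I+J(z,y)\end{bmatrix}
$$
with $E,E',B,B',J$ linear. By maximality of the rank, the Schur complement of $I+J$ vanishes at $(Q(y),y)$ for all small $y$. Its terms of degree one and two in $y$ give $E'=0$ and
\begin{equation}\label{eq:EQ}
E(Q(y))=B(y)^\trans B(y).
\end{equation}
As a corner of $A(z,0)$, the matrix $E(z)$ is positive semidefinite on $\cL$ and positive definite on $\Int\cL$.

The Schur complement also shows that $\det E(z)$ is the homogeneous part of lowest degree of $\det A(z,0)$. Taking the part of lowest degree is multiplicative, and $p_Q(z,0)=\Delta(z)$. Therefore
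$$
\det E=c\,\Delta^rH_1\cdots H_l,\qquad c\neq0,\quad r\geq1,
$$
where the $H_j$ are real forms of degree at most $\delta$ that are not divisible by $\Delta$. Put $\eta_j(\nu)=H_j(\zeta(\nu))$. The multiples of the points $\zeta(\nu)$ are Zariski dense in $\{\Delta=0\}$, so $\eta_j\neq0$.

Let $z^0=(1,0,1)\in\Int\cL$. Since $E(z^0)>0$, the dimension of $\ker E(\zeta(\nu))$ is the order of vanishing of $\det E(\zeta(\nu)+\tau z^0)$ at $\tau=0$. We have $\Delta(\zeta(\nu)+\tau z^0)=\tau(1+|\nu|^2+\tau)$, so this dimension equals $r$ for all $\nu$ near $\nu^0$. Hence near $\nu^0$ there is an analytic vector $v(\nu)\in\ker E(\zeta(\nu))$ with $v(\nu)^\trans E(z^0)v(\nu)=z^0\langle\nu\rangle$.

The functional $z\mapsto v(\nu)^\trans E(z)v(\nu)$ supports $\cL$ at $\zeta(\nu)$. By our normalization it equals $z\langle\nu\rangle$. Now \eqref{eq:EQ} gives $Q(y)\langle\nu\rangle=\|B(y)v(\nu)\|^2$ for all $y$, and we substitute $y=y(\nu)$.
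\end{proof}

\subsection{}

We turn to the sufficient condition. Let $b_1,\ldots,b_M,b'$ be real polynomials in $(\nu,y)$ that are linear forms in $y$. Write $(b_a(\nu,y))_a=\beta(\nu)y$ with a $M\times N$ matrix $\beta(\nu)$. We say that $b_1,\ldots,b_M$ {\em dominate} $b'$ if $\beta(\nu)$ has rank $N$ for some $\nu$ and there is a constant $C$ with
\begin{equation}\label{eq:dom}
|b'(\nu,y)|\leq C\,\|\beta(\nu)y\|\qquad\text{for all }\nu\in\CC^4,\ y\in\CC^N .
\end{equation}
Notice that the inequality is required at complex points. The next lemma is a version of the classical relation between such inequalities and integral dependence; compare \cite{Var08} for hermitian sums of squares.

\begin{lem}\label{lem:mult}
If $b_1,\ldots,b_M$ dominate $b'$, there is a nonzero finite-dimensional space $\cG\subset\RR[\nu]$ with $\cG b'\subseteq\cG b_1+\cdots+\cG b_M$.
\end{lem}

\begin{proof}
Let $\beta'$ be $\beta$ with the row of $b'$ appended. Let $W\subseteq W'\subset\RR[\nu]$ be the spans of the $N\times N$ minors of $\beta$ and of $\beta'$. By \eqref{eq:dom},
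$$
\det(\beta'^*\beta')\leq(1+C^2)^N\det(\beta^*\beta)\quad\text{on }\CC^4 .
$$
By the Cauchy--Binet formula, the vector $w'(\nu)$ of maximal minors of $\beta'$ is thus bounded in norm by a constant times its subvector of minors of $\beta$.

This bound persists on the closure $Z$ of $\{\kappa w'(\nu)\colon\kappa\in\CC,\ \nu\in\CC^4\}$. That set is constructible, so $Z$ is also its Zariski closure. Thus $Z$ is an affine cone with graded coordinate ring $\bigoplus_kW'^k\otimes\CC$, and the linear forms in $W$ have no common zero on $Z$ except the origin. By the Nullstellensatz, $W'^{k+1}=W'^kW$ for some $k$. Cramer's rule gives $Wb'\subseteq\sum_aW'b_a$. Hence $\cG=W'^{k+1}$ has the required property.
\end{proof}

If $b$ has degree at most one in $\nu$, let $[b](y)\in\RR^5$ be the column of its coefficients with respect to $1,\nu_1,\ldots,\nu_4$. As in \cite{KN26}, our pencil is a Gram matrix of the supporting functionals times a multiplier. In our case the multiplier is allowed to have real zeroes.

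\begin{prop}\label{prop:suff}
Let $b_1,\ldots,b_M$ dominate $b'$, and let all of them have degree at most one in $\nu$. Suppose that $Q^\pm\colon\RR^N\to\RR^6$ are quadratic maps with
\begin{equation}\label{eq:arrow}
\Lambda(Q^+(y))=\sum_a[b_a](y)\,[b_a](y)^\trans,\qquad
\Lambda(Q^-(y))=[b'](y)\,[b'](y)^\trans .
\end{equation}
Then for all small $\epsilon>0$ the map $Q=Q^+-\epsilon Q^-$ takes values in $\cL$, and $\cC_Q$ is a spectrahedron.
\end{prop}

\begin{proof}
Let $g_1,\ldots,g_n$ be a basis of the space $\cG$ of Lemma \ref{lem:mult}, and let $V$ be the span of all $g_j$ and $\nu_ig_j$. For $\phi\in V^*$ let $\phi_j\in\RR^5$ be the column with entries $\phi(g_j),\phi(\nu_1g_j),\ldots,\phi(\nu_4g_j)$. In a fixed basis of $V^*$, define a symmetric pencil $E(z)$ by
$$
\phi^\trans E(z)\phi=\sum_j\phi_j^\trans\Lambda(z)\phi_j .
$$
Then $E(z)\geq0$ on $\cL$ and $E(z)>0$ on $\Int\cL$. Conversely, let $E(z)\geq0$. Taking for $\phi$ the evaluation at $\nu$ gives $z\langle\nu\rangle\sum_jg_j(\nu)^2\geq0$ for all $\nu$, whence $z\in\cL$.

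Let $\psi$ be the column with entries $\phi(g_jb_a(\cdot,y))$, indexed by $(j,a)$. It is bilinear in $(\phi,y)$. By Lemma \ref{lem:mult}, the column with entries $\phi(g_jb'(\cdot,y))$ equals $\Gamma\psi$ for a constant matrix $\Gamma$. From \eqref{eq:arrow} we get
$$
\phi^\trans E(Q(y))\phi=\psi^\trans(I-\epsilon\Gamma^\trans\Gamma)\psi .
$$
For small $\epsilon$ we can define $B(y)$, linear in $y$, by $B(y)\phi=(I-\epsilon\Gamma^\trans\Gamma)^{1/2}\psi$. Then $E(Q(y))=B(y)^\trans B(y)$. It follows that $Q(y)\in\cL$, and that $\cC_Q$ is given by
\begin{equation}\label{eq:pencil}
\begin{bmatrix}E(z)&B(y)^\trans\\B(y)&I\end{bmatrix}\geq0 .
\end{equation}
\end{proof}

\section{Quartic spectrahedra that need irreducible factors of large degree}
\label{sec:quartic}

We now construct $Q$ so that Proposition \ref{prop:suff} applies, while the sum of squares property of Proposition \ref{prop:nec} fails along a curve that lies on no hypersurface of low degree.

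\subsection{}

Put $e=2D$. We use monomials in five letters $\nu_0,\ldots,\nu_4$, and we set $\nu_0=1$ whenever we evaluate them at $\nu=(\nu_1,\ldots,\nu_4)$. Let $\cM$ be the set of monomials
$$
\nu_a^e\,\nu_b^e\,\nu_i^k\,\nu_j^{e-1-k},\qquad 0\leq a\leq b\leq4,\quad0\leq i<j\leq4,\quad0\leq k\leq e-1,
$$
and let $\cN=\{\mu\nu_i\colon\mu\in\cM,\ 0\leq i\leq4\}$. The set $\cN$ contains the $35$ monomials $\nu_a^e\nu_b^e\nu_c^e$, which we call {\em vertices}. Each of the $150$ choices of $(a,b,i,j)$ contributes $4e+1$ elements to $\cN$, two of which are vertices. So $N=|\cN|$ satisfies
\begin{equation}\label{eq:count}
N+6\leq41+150(4e-1)\leq1200D .
\end{equation}

We index the coordinates of $y\in\RR^N$ by $\cN$. For $f=\sum_{\omega\in\cN}c_\omega\omega$ we write $y[f]=\sum c_\omega y_\omega$. Let $y(\nu)$ be the vector of values at $\nu$ of the monomials in $\cN$, so that $y(\nu)[f]=f(\nu)$. The polynomials
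$$
r_{\mu,i}(\nu,y)=y_{\mu\nu_i}-\nu_i\,y_{\mu\nu_0},\qquad\mu\in\cM,\quad0\leq i\leq4,
$$
vanish for $y=y(\nu)$, and $r_{\mu,0}=0$. Finally, put
\begin{gather*}
u_i=\nu_i^e-\nu_4^e-i\,\nu_0^e\quad(i=1,2,3),\\
f_1=u_1^2u_2,\qquad f_2=u_1u_2^2,\qquad f_3=u_3^3,\qquad f'=u_1u_2u_3 .
\end{gather*}
The last four polynomials are linear combinations of vertices.

\begin{lem}\label{lem:dom}
The $r_{\mu,i}$, together with $y[f_1],y[f_2],y[f_3]$, dominate $y[f']$.
\end{lem}

\begin{proof}
Call the passage from $\mu\nu_i$ to $\mu\nu_j$, with $\mu\in\cM$, a {\em step towards $j$}. For any $j$, a vertex can be turned into $\nu_j^{3e}$ by at most $3e$ steps towards $j$: replace each factor $\nu_i^e$ in turn by $\nu_j^e$, one letter at a time. Also, every element of $\cN$ is joined to a vertex by steps.

At $\nu=(1,1,1,1)$ the equations $r_{\mu,i}=0$ therefore force $y$ to be a multiple of $y(\nu)$. Since $f_3(\nu)\neq0$, the rank condition holds.

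To prove \eqref{eq:dom}, fix complex $\nu$ and $y$, and let $\rho=\max|r_{\mu,i}(\nu,y)|$. Choose $j\in\{0,\ldots,4\}$ with $|\nu_j|$ maximal. Write $y=\kappa y(\nu)+\tilde y$, where the coordinate of $\tilde y$ indexed by $\nu_j^{3e}$ is zero. The $r_{\mu,i}$ take the same values at $y$ and at $\tilde y$, and
$$
\tilde y_{\mu\nu_i}=\frac{\nu_i}{\nu_j}\,\tilde y_{\mu\nu_j}+r_{\mu,i}-\frac{\nu_i}{\nu_j}\,r_{\mu,j}.
$$
Thus $|\tilde y_{\mu\nu_i}|\leq|\tilde y_{\mu\nu_j}|+2\rho$, and so $|\tilde y_\omega|\leq6e\rho$ for every vertex $\omega$. It follows that $|y[f]-\kappa f(\nu)|\leq C_1\rho$ for $f=f_1,f_2,f_3,f'$, where $C_1$ depends only on $e$. The identity $f'^3=f_1f_2f_3$ gives $|f'(\nu)|\leq\max_a|f_a(\nu)|$. Hence
$$
|y[f']|\leq\max_a|y[f_a]|+2C_1\rho ,
$$
which implies \eqref{eq:dom}.
\end{proof}

For $\mu\in\cM$ write $y^\mu=(y_{\mu\nu_1},\ldots,y_{\mu\nu_4})$, and define
\begin{align*}
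Q^+(y)&=\sum_{\mu\in\cM}\bigl(|y^\mu|^2,\ y_{\mu\nu_0}\,y^\mu,\ y_{\mu\nu_0}^2\bigr)+\sum_{a=1}^3\bigl(y[f_a]^2,0,0\bigr),\\
Q^-(y)&=\bigl(y[f']^2,0,0\bigr).
\end{align*}
Applying $\Lambda$ to the summand indexed by $\mu$ gives $\sum_{i=1}^4[r_{\mu,i}][r_{\mu,i}]^\trans$. So \eqref{eq:arrow} holds for the polynomials of Lemma \ref{lem:dom}. We fix $\epsilon>0$ as in Proposition \ref{prop:suff} and put $Q=Q^+-\epsilon Q^-$.

\subsection{}

We can now prove the main result.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let first $m=4$. By Proposition \ref{prop:suff} and \eqref{eq:count}, $\cC_Q$ is a spectrahedron in at most $1200D$ variables. If $y$ is the coordinate vector indexed by $\nu_0^{3e-1}\nu_1$, then $Q(y)=(1,0,1)$. Hence $\Delta\circ Q\neq0$, and $p_Q$ has degree exactly four.

Take any LMI representation of $\cC_Q$, and let $\delta$ be the largest degree of an irreducible factor of its determinant. We have
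\begin{equation}\label{eq:motzkin}
Q(y(\nu))\langle\nu\rangle=u_1^4u_2^2+u_1^2u_2^4+u_3^6-\epsilon\,u_1^2u_2^2u_3^2 .
\end{equation}
As a form in three independent variables, the right-hand side is not a sum of squares. This is Motzkin's argument \cite{Mot67}: by the Newton polytope, the cubics being squared could involve only $u_1^2u_2$, $u_1u_2^2$, $u_3^3$ and $u_1u_2u_3$, and then the coefficient of $u_1^2u_2^2u_3^2$ would be nonnegative.

The $u_i$ vanish on the arc
$$
\gamma(\tau)=\bigl((\tau^e+1)^{1/e},\ (\tau^e+2)^{1/e},\ (\tau^e+3)^{1/e},\ \tau\bigr),\qquad\tau>0,
$$
and $u_1,u_2,u_3,\nu_4$ are local analytic coordinates at each of its points. Suppose that \eqref{eq:motzkin} were a sum of squares of analytic functions near $\gamma(\tau)$. Setting $\nu_4=\tau$ and taking the terms of lowest order in $u$ would write the form as a sum of squares, which is impossible.

By Proposition \ref{prop:nec}, the product $\eta_1\cdots\eta_l$ therefore vanishes on the arc. Since $\gamma$ is analytic, a single factor $\eta$ vanishes on the arc. Recall that $\eta\neq0$ and $\deg\eta\leq2\delta$.

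Now continue the identity $\eta(\gamma(\tau))=0$ to complex $\tau$. The zeroes of the three polynomials $\tau^e+i$, $i=1,2,3$, are simple and pairwise distinct. A loop around a zero of $\tau^e+i$ multiplies the $i$th coordinate of $\gamma$ by a primitive $e$th root of unity and fixes the other coordinates. So for every $\tau>0$ the polynomial $\eta(\cdot,\cdot,\cdot,\tau)$ vanishes on a product of three sets with $e$ elements each. If $\deg\eta<e$, this forces $\eta=0$. Hence $2\delta\geq e$, that is, $\delta\geq D$. Since $D>4$, a factor of degree $\delta$ divides the extra factor.

For $m>4$, introduce variables $v_j,w_j$, $1\leq j\leq m-4$. Let $\cC$ be the closure of the set where all $w_j>0$ and
$$
z-Q(y)-\Bigl(\sum_jv_j^2/w_j\Bigr)(1,0,0)\in\Int\cL .
$$
This is a spectrahedron: add to \eqref{eq:pencil} the diagonal blocks $w_jI$, and put the blocks $v_jE(1,0,0)^{1/2}$ in the first block row and column. The polynomial
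$$
w_1\cdots w_{m-4}\Bigl(p_Q(z,y)-(z-Q(y))_5\sum_jv_j^2/w_j\Bigr)
$$
has degree $m$, is positive on $\Int\cC$, and vanishes on $\partial\cC$, since $w_j=0$ forces $v_j=0$ on $\cC$. After the substitution $z\mapsto z+Q(y)$ it has degree one in $z_0$ with coprime coefficients. So it is irreducible, and it is the minimal defining polynomial of $\cC$.

The section $v=0$, $w=(1,\ldots,1)$ of $\cC$ meets $\Int\cC$ and equals $\cC_Q$. Any LMI representation of $\cC$ thus restricts to one of $\cC_Q$. Restriction does not increase the largest degree of an irreducible factor, so that degree is at least $D>m$.
\end{proof}

\section{Smooth hypersurfaces, linear forms, and Renegar derivatives}
\label{sec:smooth}

The proof of Theorem \ref{thm:smooth} has three parts. We find hypersurfaces whose real sheets are crossed by every possible factor of degree at most $m-2$. We show that such factors cancel from the kernel vectors of a pencil, which leaves data of bounded size. We then pass to a limit in which these data cannot exist.

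\subsection{}

In this section a {\em hyperbolic form} is a real form $P(t,x)$, monic in $t$, whose zeroes $\lambda_1(x)\geq\cdots\geq\lambda_m(x)$ in $t$ are real for all $x\in\RR^d$. Then $p=P(1,\cdot)$ is $RZ_0$, and $\cC_p=\{x\colon\lambda_1(x)\leq1\}$. The form is {\em strictly hyperbolic} if the zeroes are distinct for $x\neq0$. We use three known facts.
\begin{enumerate}
\item Strictly hyperbolic forms are open among the real forms of the same degree that are monic in $t$, and they are dense among the hyperbolic ones \cite{Nui68}.
\item If $P$ is strictly hyperbolic, then the cone $\{t\geq\lambda_1(x)\}$ is a spectrahedron \cite[Theorem 1]{KN26}. Hence so is $\cC_p$.
\item The Picard group of a complex hypersurface of degree $m$ in $\PP^d$ is generated by the hyperplane class if $d\geq4$ and the hypersurface is smooth, or if $d=3$, $m\geq4$ and the hypersurface is very general \cite{Har70,GH85}.
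\end{enumerate}

Call a form $P$ of degree $m$ {\em general} if its hypersurface is smooth and the ideal $(P,H)\subset\CC[t,x]$ is prime for every irreducible form $H$ of degree less than $m$. In the situation of (3) the ring $\CC[t,x]/(P)$ is factorial. Such an $H$ stays irreducible in this ring for degree reasons, so $P$ is general. The forms that are not general make up a constructible set, by Chevalley's theorem and the constructibility of geometric integrality. For $d\geq3$ and $m\geq4$ they therefore lie in a proper algebraic subset.

\subsection{}

Let $H$ be a hyperbolic form of degree $n\geq1$ with zeroes $\mu_1\geq\cdots\geq\mu_n$. We say that $H$ {\em fits} $P$ if there is a map $\iota\colon\{1,\ldots,n\}\to\{1,\ldots,m-1\}$ such that
$$
\lambda_{\iota(j)}(x)\geq\mu_j(x)\geq\lambda_{\iota(j)+1}(x)\qquad\text{for all $j$ and all $x$}.
$$
Interlacing is the case in which $n=m-1$ and $\iota$ is the identity.

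\begin{lem}\label{lem:fit}
Let $G$ be strictly hyperbolic of degree $m-1\geq2$, with zeroes $\gamma_1\geq\cdots\geq\gamma_{m-1}$. Let $L$ be a real linear form such that $G(L(x),x)$ is irreducible over $\CC$ and $L(x)>\gamma_1(x)$ for some $x$. If a hyperbolic form $P$ is close enough to $(t-L)G$, then no form of degree at most $m-2$ fits $P$.
\end{lem}

\begin{proof}
Forms that fit a convergent sequence have bounded coefficients, and there are finitely many choices of $n$ and $\iota$. By passing to a limit, it is enough to treat $P=(t-L)G$. Suppose that $H=(t-L)^\kappa H'$ fits $P$, where $t-L$ does not divide $H'$ and $1\leq\deg H\leq m-2$.

Fix $i\in\{1,\ldots,m-1\}$. The function $L-\gamma_i$ is positive at a point $x$ with $L(x)>\gamma_1(x)$, and negative at $-x$. Its zero set thus has dimension $d-1$, and it is Zariski dense in the irreducible hypersurface $G(L(x),x)=0$. The nonzero form $H'(L(x),x)$ has degree less than $m-1$. So there is a smooth point $x^*$ of this hypersurface with $L(x^*)=\gamma_i(x^*)$ and $H'(L(x^*),x^*)\neq0$. Near $x^*$ we have $\{\lambda_i,\lambda_{i+1}\}=\{L,\gamma_i\}$, and $L-\gamma_i$ changes sign.

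Exactly $\kappa$ indices $j$ satisfy $\mu_j(x^*)=L(x^*)$, and they include all $j$ with $\iota(j)=i$. For each of these $\kappa$ indices, $\mu_j=L$ near $x^*$. Where $L>\gamma_i$ we get $\mu_j>\lambda_{i+1}$, so $\iota(j)\leq i$. Where $L<\gamma_i$ we get $\mu_j<\lambda_i$, so $\iota(j)\geq i$. Hence every $i$ has exactly $\kappa$ preimages under $\iota$. This gives $\deg H=\kappa(m-1)$, a contradiction.
\end{proof}

\subsection{}

Fix $s$, and put $k=(s+1)(m-1)$ and $n_0=\binom{k+d}{d}$. By {\em kernel data} for a hyperbolic form $P$ of degree $m$ we mean
\begin{itemize}
\item a real symmetric $n_0\times n_0$ matrix $A(x)$ of linear forms with $A(x)\leq\lambda_1(x)I$ for all $x$,
\item points $a_0,\ldots,a_s\in\{1\}\times\cC_p$, and
\item a column $F(t,x)$ of real forms of degree $k$, of degree less than $m$ in $t$,
\end{itemize}
such that at all real zeroes of $P$
\begin{equation}\label{eq:data}
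(tI-A(x))F=0,\qquad\|F\|=|\partial_{a_0}P\cdots\partial_{a_s}P| .
\end{equation}

\begin{lem}\label{lem:data}
Let $P$ be general and strictly hyperbolic, with $\cC_p$ bounded. Assume that no form of degree at most $m-2$ fits $P$. If $\cC_p$ has a LMI representation with an extra factor as in Theorem \ref{thm:smooth}.b, then $P$ has kernel data.
\end{lem}

\begin{proof}
Normalize the pencil as $I-A(x)$ with $A$ linear. For $x\neq0$ we have $\lambda_1(x)>0$ and $x/\lambda_1(x)\in\cC_p$. Applying this to $\pm x$ gives $\lambda_m(x)I\leq A(x)\leq\lambda_1(x)I$.

Let $M=PH_1\cdots H_l$ be the product of the distinct monic irreducible factors of $\det(tI-A(x))$, and let $r$ be the multiplicity of $P$ in this determinant. In place of the adjoint matrix we use the polynomial matrix
$$
R(t,x)=\bigl(M(t,x)I-M(A(x),x)\bigr)\bigl(tI-A(x)\bigr)^{-1}.
$$
Diagonalizing $A(x)$ shows that $R=\partial_tM\cdot\Pi$ at a real zero of $P$, where $\Pi$ is the orthogonal projection onto $\ker(tI-A(x))$. The rank of $\Pi$ is $r$ wherever $\partial_tM\neq0$. Stack the columns of $R/\sqrt r$ into one column $F$, and replace $A$ by the corresponding direct sum of copies of $A$. At the real zeroes of $P$ we obtain
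\begin{equation}\label{eq:raw}
(tI-A(x))F=0,\qquad\|F\|=|\partial_tP\cdot H_1\cdots H_l| .
\end{equation}

Suppose that $\deg H_j\leq m-2$. We claim that the real common zeroes of $P$ and $H_j$ form a set of dimension $d-1$. Otherwise their projection to $\RR^d$ would have a connected dense complement. On this complement the zeroes of $P$ and $H_j$ in $t$ would occur in a fixed order. Since the zeroes of $H_j$ lie between $\lambda_m$ and $\lambda_1$, the form $H_j$ would fit $P$. This proves the claim.

The real common zeroes are therefore Zariski dense in the variety of the prime ideal $(P,H_j)$. By \eqref{eq:raw}, $F$ vanishes on them. Hence $F\equiv H_jF'$ modulo $P$ for a column $F'$ of real forms. The points with $H_j\neq0$ are dense among the real zeroes of $P$, because the resultant of $P$ and $H_j$ in $t$ is nonzero. So \eqref{eq:raw} holds for $F'$ with the factor $H_j$ omitted.

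In this way we remove all $H_j$ of degree at most $m-2$. At most $s$ factors remain, each proportional to some $\partial_aP$ with $a\in\{1\}\times\cC_p$. We multiply $F$ by a constant and by a power of $\partial_tP=\partial_{(1,0)}P$, and reduce it modulo $P$. This gives \eqref{eq:data} with $F$ of the required degrees.

Finally, the coefficient vectors of $F$ span a space of dimension at most $n_0$. Compressing $A$ to this space preserves \eqref{eq:data} and the inequality $A(x)\leq\lambda_1(x)I$. We pad with zeroes to reach size $n_0$.
\end{proof}

\subsection{}

Let $q=x_1^2+x_2^2-x_3^2$ and $c=x_1^3-3x_1x_2^2$, and put
$$
f=t^4-4|x|^2t^2+c(x)\,t+q(x)^2,\qquad P_0=f\cdot\prod_{j=1}^{m-4}(t-3jx_1).
$$
For $|x|=1$ we have $f(\pm1,x)<0$, $f(0,x)=q(x)^2$, and $f(t,x)>0$ for $|t|\geq3$. So $f$ has four distinct real zeroes in $t$ when $q(x)\neq0$. By continuity $f$ is hyperbolic, and its largest zero lies strictly between $|x|$ and $3|x|$ for $x\neq0$. Thus $P_0$ is hyperbolic, its rigidly convex set is bounded, and its zeroes are distinct for general $x$.

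The feature we need is that the hyperplane $t=0$ touches $f=0$ along a conic on which $\partial_tf$ has only real zeroes. The specialized V\'amos quartic \cite{Br11,Kum16} has a similar plane section, with a pair of lines in place of the conic.

\begin{lem}\label{lem:conic}
No hyperbolic form close enough to $P_0$ has kernel data.
\end{lem}

\begin{proof}
Suppose that a sequence of forms with kernel data converges to $P_0$. The functions $\lambda_i$ converge locally uniformly, so the pencils $A$ and the points $a_j$ stay bounded. Take a closed ball in $\RR^d$ over which the zeroes of $P_0$ are distinct. By \eqref{eq:data}, the columns $F$ are uniformly bounded on the $m$ sheets over this ball. By Lagrange interpolation in $t$, their coefficients are bounded. Passing to a subsequence, we obtain $A$, $F$ and points $a_j\in\{1\}\times\RR^d$ that satisfy \eqref{eq:data} for $P_0$.

Consider the conic given by $t=0$ and $x(\tau)=(1-\tau^2,2\tau,1+\tau^2,0,\ldots,0)$. On it $f=0$, $\partial_tf=c$, and all $\partial f/\partial x_i$ vanish. So the restriction $g(\tau)$ of $\partial_{a_0}P_0\cdots\partial_{a_s}P_0$ to the conic is a nonzero constant multiple of
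$$
\bigl(c\,x_1^{m-4}\bigr)^{s+1}=\Bigl((1-14\tau^2+\tau^4)(1-\tau^2)^{m-3}\Bigr)^{s+1}.
$$
This polynomial has degree $2k$ and only real zeroes. Each entry of $F(0,x(\tau))$ has degree at most $2k$ and is bounded in absolute value by $|g(\tau)|$ on $\RR$. It is therefore a constant multiple of $g$. Thus $F(0,x(\tau))=g(\tau)v$ for a constant unit vector $v$.

By \eqref{eq:data}, $A(x(\tau))v=0$ for all $\tau$. The conic spans $\RR^3\times\{0\}$, so $A(x)v=0$ on this whole subspace. At every real zero $(t,x)$ of $f$ with $x\in\RR^3\times\{0\}$ we get
$$
t\,v^\trans F(t,x)=v^\trans A(x)F(t,x)=0 .
$$
Choose $\tau$ with $g(\tau)\neq0$. Then $\partial_tf\neq0$ at $(0,x(\tau))$, so near this point $f=0$ is a graph $t=t(x)$. We have $t(x)\neq0$ whenever $q(x)\neq0$. Letting such points $x\in\RR^3\times\{0\}$ tend to $x(\tau)$ gives $0=v^\trans F(0,x(\tau))=g(\tau)$, a contradiction.
\end{proof}

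\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Choose an open neighbourhood $\Omega$ of $P_0$ in which every hyperbolic form has a bounded rigidly convex set and has no kernel data.

Since $m\geq5$, we can write $P_0=(t-L)G_0$ with $L=3(m-4)x_1$. At $x=(1,0,\ldots,0)$ the value of $L$ exceeds all zeroes of $G_0$. Irreducible forms of degree $m-1$ in $d\geq3$ variables form a dense open set. By (1) there is therefore a strictly hyperbolic $G$ near $G_0$ that satisfies the hypotheses of Lemma \ref{lem:fit}, with $(t-L)G\in\Omega$.

By (1) and the discussion following (3), every neighbourhood of $(t-L)G$ contains a nonempty open set of general strictly hyperbolic forms. Choose such a set inside $\Omega$, so close to $(t-L)G$ that Lemma \ref{lem:fit} applies. Let $\cU$ consist of the dehomogenizations of its members. Part a follows from (2). A representation violating part b would give kernel data by Lemma \ref{lem:data}, contrary to the choice of $\Omega$.
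\end{proof}

\end{document}
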